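# Denoising-screening with Contaminated Features: Optimal Signal Strength and a Critical Strip Width

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint screening of contaminated data has been justified when the noisy observations avoid a strip around the true regression plane and the algorithm starts near the truth. We study how wide this strip must be. Consider a linear model with $n$ observations, $m$ relevant features among $p\ge n$, $N(0,\sigma^2)$ errors, and sub-Gaussian features whose unknown covariance has eigenvalues in $[1/\kappa,1]$. A small constant fraction of the observations is arbitrary in both features and response, but lies outside a strip of specified half-width $\nu\asymp\sigma$. If $\nu>2\sigma\sqrt{\kappa-1}$, a polynomial-time procedure that needs no initial value recovers the relevant features exactly at the minimax signal level $\sigma\sqrt{\log p/n}$, from order $m^2$ observations up to logarithmic factors. For narrower strips, order $m^4$ observations suffice. Both exponents are matched by lower bounds for low-degree polynomial tests, except at the critical width itself. For Gaussian features, a small fraction $\epsilon_*$ of noisy observations inside the strip adds order $\sigma\epsilon_*$ to the required signal.

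**Key words and phrases:** Contaminated data, iterative hard thresholding, leverage point, low-degree polynomial, sure screening property.

## 1. Introduction

When features far outnumber observations, an analysis often begins by discarding most of them. Fan and Lv (2008) formulated the sure screening property, which asks that all relevant features survive this step. Xu and Chen (2014) brought joint effects into screening through a sparsity-restricted fit. Such a fit can be ruined by a few noisy observations, especially when their features are contaminated too.

Wang et al. (in press) addressed this problem with hybrid denoising-screening (HDS), which alternates trimming with hard thresholding. They show that the true coefficient $\beta^*$ is a population fixed point when a strip around the true plane contains no noise. Their main results, Theorems 4 and 5, give geometric convergence and sure screening. These assume the fixed-point property, bounded features, curvature and gradient stability conditions on the contaminated distribution, and an initial value near $\beta^*$. With $\log p=O(n^a)$, minimal signal of order $n^{-\tau_1}$ and screening size $O(n^{\tau_3})$, they require
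$$a+2\tau_1+\tau_3<1.\tag{1.1}$$

Global guarantees are known when a fraction $\epsilon$ of the data is arbitrary. The method of Liu, Li and Caramanis (2019) needs $\epsilon\lesssim1/\{\sqrt m\log(np)\}$. For fixed $\epsilon$ and unknown covariance, the closest work is Liu and Novikov (2024). They obtain estimation error $O(\sigma\sqrt\epsilon)$ from about $m^2$ observations and $O(\sigma\epsilon^{3/4})$ from about $m^4$. These errors do not vanish with $n$, so they do not cover decaying signals. Some restriction on the noise is needed: even with clean Gaussian features, the minimax error at fixed $\epsilon$ decays only logarithmically (Diakonikolas et al., 2026).

In this paper, we use the clean strip as that restriction and allow arbitrary leverage. We assume Gaussian errors, sub-Gaussian features with covariance between $\kappa^{-1}I$ and $I$, and a strip of specified half-width $\nu\asymp\sigma$. The critical half-width turns out to be
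$$\nu_c=2\sigma\sqrt{\kappa-1}.$$
For $\nu>\nu_c$ and a small constant noise fraction, a new denoising-screening procedure recovers the relevant set exactly. It needs neither an initial value nor gradient stability, and (1.1) is replaced by
$$a+2\tau_1<1,\qquad a+2\tau_3<1.\tag{1.2}$$
For $\nu<\nu_c$, the same conclusion holds from about $m^4$ observations. In both regimes we prove that low-degree polynomials need the same power of $m$ in a testing problem that sure screening would solve. We also allow some noise inside the strip, an extension that Wang et al. conjecture for HDS.

Several ingredients come from earlier work. Semidefinite weighting of observations follows Balakrishnan et al. (2017), Pensia, Jog and Loh (2020) and Liu and Novikov (2024). Hard thresholding with an enlarged sparsity level follows Jain, Tewari and Kar (2014). We also use orthogonal scores (Chernozhukov et al., 2018) and forward-backward selection (Zhang, 2011). The lower bound adapts the moment matching of Diakonikolas, Kong and Stewart (2019), which Adil et al. (2026) extended to general $\kappa$. For unrestricted noise, an $m^2$ barrier is due to Brennan and Bresler (2020) and an $m^4$ barrier to Liu and Novikov (2024). Our contribution is the threshold $\nu_c$, together with an algorithm that works above it and a hard instance below it.

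Section 2 describes the procedure, Section 3 states the theorems, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Model and Problem Setup

The indices $1,\dots,n$ are split into unknown nonrandom sets $\mathcal I_1$ and $\mathcal I_0$, with $\pi_1=|\mathcal I_1|/n$. For $i\in\mathcal I_1$, independent copies $(x_i^\circ,e_i)$ of $(x,e)$ generate
$$y_i^\circ=x_i^{\circ T}\beta^*+e_i,$$
where $x\in\mathbb R^p$ has covariance $\Sigma$ and is independent of $e\sim N(0,\sigma^2)$. An adversary who sees these data fills in the observations in $\mathcal I_0$ and may also overwrite a set $\mathcal D\subset\mathcal I_1$. We observe the resulting $(y_i,x_i)$. Put
$$\mathcal O=\mathcal I_0\cup\mathcal D,\qquad \mathcal O_*=\mathcal D\cup\{i\in\mathcal I_0:|y_i-x_i^T\beta^*|\le\nu\}.$$
The strip is *clean* if $\mathcal O_*=\emptyset$.

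Let $\mathcal M=\{j:\beta_j^*\ne0\}$ and $\beta_{\min}=\min_{j\in\mathcal M}|\beta_j^*|$. The user specifies $\nu$, a positive integer $m\ge|\mathcal M|$ and a bound $\epsilon_*\ge|\mathcal O_*|/n$. Write
$$\eta=\sqrt{\log p/n},\qquad\lambda=\epsilon_*+m\eta^2 .$$
In describing and analyzing the procedure, we rescale the response so that $\nu=2$. The norm $\|\cdot\|$ is Euclidean, while $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise.

### 2.2 The Denoising Step

For a constant $h\in(0,1/2]$, define two windows
$$\omega_0(t)=\min\{1,(3-2|t|)_+\},\qquad\omega_1(t)=\big(1-\big||t|-1\big|/h\big)_+ .$$
Both vanish for $|t|\ge3/2$. Given $\beta$, a window $\omega$ and a radius $r$, set $w_i=\omega(y_i-x_i^T\beta)$. First compute
$$\hat Z\in\arg\min\Big\{\sum_iw_i(1-x_i^TZx_i)_+:\ Z\succeq0,\ \operatorname{tr}Z+C_0\eta\|Z\|_1\le8r^2\Big\},\tag{2.1}$$
and put $w_i'=w_i(1-x_i^T\hat Zx_i)_+$. Then maximize $\sum_iv_i$ over $0\le v_i\le w_i'$, subject to
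$$\frac1n\sum_iv_i\{x_ix_i^T-(1+h)I\}\preceq W\quad\text{for some symmetric }W\text{ with }\|W\|_{\max}\le C_0\eta.\tag{2.2}$$
For narrow strips, that is, under Condition C3(b) below, we also require that
$$C_L\|u\|^4+\langle W',u^{\otimes4}\rangle-\frac1n\sum_iv_i(x_i^Tu)^4\tag{2.3}$$
be a sum of squares of polynomials in $u$, for some tensor with $\|W'\|_{\max}\le k^{-2}$. Here $k$ is a constant multiple of $m$. Both problems are semidefinite programs. Denote the resulting weights by $V(\beta,\omega,r)$.

**Remark 1.** A noisy point outside the true strip enters the window only if $|x_i^T(\beta^*-\beta)|$ is large. All such points therefore have high leverage in one common direction. This is why (2.1) can remove nearly all of them while removing only $O(nr^2)$ clean weight.

### 2.3 Algorithm

#### 2.3.1 Alternating Denoising and Hard Thresholding

Let $H(a;k)$ keep the $k$ entries of $a$ that are largest in absolute value. Put $r_*=C_1\sqrt\lambda$ and $r_t=\max(\varrho^tr_0,r_*)$, where $\varrho<1$. From a $k$-sparse $\beta^{(0)}$, iterate
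$$v=V(\beta^{(t)},\omega_1,r_t),\qquad G=\frac1n\sum_iv_i\operatorname{sign}(y_i-x_i^T\beta^{(t)})x_i,\qquad\beta^{(t+1)}=H(\beta^{(t)}+\mu G;k).\tag{2.4}$$
Let $\tilde\beta$ be the first iterate with $r_t=r_*$. It is reached in $O(\log n)$ steps.

**Remark 2.** HDS keeps the smallest residuals, whereas $\omega_1$ keeps those near $\pm\nu/2$. Clean points with residual $t\in(0,\nu)$ pull toward $\beta^*$ in proportion to $t$. Noisy points with that residual need $|x_i^T(\beta^*-\beta)|>\nu-t$, which is costly under (2.2). The product $t(\nu-t)$ is largest at $\nu/2$.

#### 2.3.2 Forward-backward Screening

Now fix $v=V(\tilde\beta,\omega_0,r_*)$. Let $\chi$ clip its argument to $[-B,B]$, and let $\rho_B$ be the Huber loss with derivative $\chi$. We take $B=B_0$ for Gaussian features and $B=B_0\sqrt{\log(1/\lambda)}$ otherwise. Put $\psi(t)=\operatorname{sign}(t)\min\{|t|,(1/2-|t|)_+\}$.

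For a set $S$ and a feature $j$, let $\hat g_j$ minimize $\sum_iv_i\rho_B(x_{ij}-x_i^Tg)$ over $g$ supported on $S\setminus\{j\}$. Define
$$T_j(S)=\frac1n\sum_iv_i\,\psi(y_i-x_i^T\tilde\beta_{S\setminus\{j\}})\,\chi(x_{ij}-x_i^T\hat g_j),$$
where a set subscript puts the other coordinates to zero.

Let $\tau=C_2(\eta+B\lambda)$ and $\mathcal P=\{j:|\tilde\beta_j|>r_*\}$. Starting from $S=\mathcal P\cup\{j:|\tilde\beta_j|>\tau\}$, repeat the following cycle $\lceil\log_2n\rceil+1$ times.

1. Make $N$ forward sweeps, each adding all $j\notin S$ with $|T_j(S)|>\tau$.
2. Make one backward sweep, deleting all $j\in S\setminus\mathcal P$ with $|T_j(S)|\le\tau$.

The final set is $\hat{\mathcal M}$. The whole procedure solves polynomially many convex programs of polynomial size, which we treat as solved exactly.

### 2.4 The Choice of Constants and the Initial Value

All constants depend only on the known bounds $(L,\kappa,\pi_*,\theta,\theta')$ in Conditions C1 and C2. The proofs fix them in the order $C_0,C_L,h,\mu,k/m,\varrho,r_0,\epsilon_0,C_1,B_0,N,C_2,c_0$. The default initial value is $H(\hat\beta_{\rm LN};k)$, where $\hat\beta_{\rm LN}$ is the polynomial-time estimator of Liu and Novikov (2024), run with contamination level $\epsilon_0$.

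## 3. Theoretical Properties

We ask whether the iteration converges, how weak a signal can be retained, and whether the requirements can be relaxed. We use the following conditions, in which $c_0>0$ is sufficiently small.

**C1** $p\ge\max(n,3)$, $\kappa^{-1}I\preceq\Sigma\preceq I$, and $E\exp(u^Tx)\le\exp(L^2\|u\|^2/2)$ for all $u$.

**C2** $\pi_1\ge\pi_*>0$, $0<\theta\le\nu/\sigma\le\theta'$, and $\epsilon_*\le c_0$.

**C3** Either (a) $\theta>2\sqrt{\kappa-1}$ and $m^2\log p\le c_0n$, or (b) $m^4(\log p)^2\le c_0n$.

Condition C1 concerns only the clean features and involves no incoherence assumption. None of the conditions bounds $\|\beta^*\|$ or the noisy features.

**Theorem 1.** *Under C1–C3, with probability at least $1-C/p$, every $k$-sparse initial value with $\|\beta^{(0)}-\beta^*\|\le r_0\nu/2$ gives*
$$\|\beta^{(t)}-\beta^*\|\le r_t\nu/2\le C\sigma\Big(\varrho^t+\sqrt{\epsilon_*}+\sqrt{m\log p/n}\Big)\quad\text{for all }t\ge0.$$
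*There is a constant $\epsilon_0>0$ such that, if $|\mathcal O|\le\epsilon_0n$, the default initial value meets the requirement with probability at least $1-C/p$.*

The total noise fraction thus matters only for initialization. Given a start within a constant multiple of $\sigma$, the noisy observations may even form a majority. We next state the main result.

**Theorem 2.** *Assume C1–C3. Either use an initial value as in Theorem 1, or assume $|\mathcal O|\le\epsilon_0n$ and use the default. If*
$$\beta_{\min}\ge C\sigma(\eta+B\lambda)\tag{3.1}$$
*for a sufficiently large constant $C$, then $P(\hat{\mathcal M}=\mathcal M)\ge1-C/p$. In particular, with a suitable $C$, each of the following suffices for (3.1).*

*(i) The features are Gaussian and $\beta_{\min}\ge C\sigma(\sqrt{\log p/n}+\epsilon_*)$.*

*(ii) $\epsilon_*=0$, $n\ge m^2\log p\,\log n$ and $\beta_{\min}\ge C\sigma\sqrt{\log p/n}$.*

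Part (ii) under C3(a) gives (1.2). For example, $a=0.1$ and $\tau_1=\tau_3=0.4$ satisfy (1.2) but violate (1.1). If $\|\beta^*\|=O(\sigma)$, one may take $m=O(n^{\min(\tau_3,2\tau_1)})$, so (1.1) implies our signal and sample size requirements. Taking $\epsilon_*$ to bound the whole noise fraction removes the strip assumption.

A standard testing argument shows that the signal levels in (i) and (ii) are optimal.

**Theorem 3.** *Let $p\ge32$ and $x\sim N(0,I)$. For every rule retaining at most $\sqrt p$ features, there are a one-sparse $\beta^*$ with $\beta_{\min}=\sigma\max(\eta,\epsilon_*)/4$ and an adversary overwriting at most $\epsilon_*n$ observations such that $P(\mathcal M\subset\hat{\mathcal M})\le1/2$.*

We finally turn to C3. For a law of $(z,y)\in\mathbb R^2$ and a unit vector $u$, let $P_u$ generate independent observations $(y,x)$ with $x=zu+(I-uu^T)g$, where $g\sim N(0,I)$ is independent of $(z,y)$. Let $P_1$ be the mixture of $P_u$ over a uniformly chosen $u$ with $m$ entries equal to $m^{-1/2}$. Under $P_0$, $y$ has the same law, and $x\sim N(0,I)$ is independent of it.

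**Theorem 4.** *Fix $\kappa\ge1$, $\nu/\sigma>0$ and $\epsilon\in(0,1/2)$. Let $\ell=4$ if $\nu<\nu_c$, and $\ell=2$ otherwise. There are constants $b,c>0$ and a law of $(z,y)$ with the following properties.*

*(i) Under $P_u$, each observation is clean with probability at least $1-\epsilon$. The clean features are $N(0,I-(1-\kappa^{-1})uu^T)$, $\beta^*=b\sigma u$, and every noisy observation lies outside the strip.*

*(ii) Let $m^2\le p$ and $n\le(cm/D^4)^\ell$. Every $f\in L^2(P_0)$ that is a polynomial of degree at most $D$ in the features, with arbitrary dependence on the responses, satisfies*
$$(E_1f-E_0f)^2\le(m^2/p)\operatorname{Var}_0f .$$

*(iii) Suppose a rule retains at most $K_0=o(mn^{1/\ell})$ features and has the sure screening property under $P_1$. With $n$ further observations and linear extra time, it yields a test of $P_0$ against $P_1$ whose errors tend to zero.*

When $p\gg m^2$, part (ii) says that polynomials of polylogarithmic degree cannot separate $P_0$ from $P_1$ with fewer than about $m^\ell$ observations. This is a customary form of evidence for computational hardness (Kunisky, Wein and Bandeira, 2019), and is not a lower bound for all polynomial-time algorithms. Weak signals are not the cause, since $b\sigma/\sqrt m$ exceeds the level in Theorem 2(i) once $n\gg m\log p$. In this sense, the sample size exponent drops from four to two exactly at $\nu_c$.

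## 4. Concluding Remarks

With a sub-Gaussian design and a small constant noise fraction, a clean strip restores the signal threshold of uncontaminated data. Its width determines the power of $m$ in the sample size. When $\kappa=1$, every fixed positive width gives the power two.

The results concern a modified procedure, which costs more per iteration than HDS. Sub-Gaussian and coordinatewise bounded designs are not nested classes. The constant $\epsilon_0$ is not optimized, and the exponent at $\nu=\nu_c$ remains open.

## Supplementary Material

In S1–S3 we have $\nu=2$, so $\sigma$ is bounded above and below. Write
$$P_nf=n^{-1}\sum_{i\in\mathcal I_1}f(x_i^\circ,e_i),\qquad\bar Pf=\pi_1Ef,\qquad\pi_\omega=\bar P\omega(e).$$
We use $P_n$ also for arrays indexed by $\mathcal I_1$. For both windows, $\pi_\omega$ is bounded below by a positive constant.

### S1 Preliminary Lemmas

**Lemma 1.** *Let $s\ge1$ be an integer with $s\log p\le n$. Let $F(a,b)$ be a fixed function, possibly depending on $(x,e)$, with $F(0,0)=0$ and*
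$$|F(a,b)-F(a',b')|\le(1+|a|+|b|+|a'|+|b'|)(|a-a'|+|b-b'|).$$
*With probability at least $1-p^{-10s}$, all $s$-sparse $u,u'$ in the unit ball satisfy*
$$P_n(x^Tu)^2\le C,\qquad|(P_n-\bar P)F(x^Tu,x^Tu')|\le C\sqrt s\,\eta.$$

*Proof.* The first bound follows from Bernstein's inequality and a $1/4$-net on each support. For the second, take a $1/n$-net on each support, which gives at most $(3np)^{2s}\le p^{6s}$ pairs. The variables $F(x^Tu,x^Tu')$ are uniformly sub-exponential, so Bernstein's inequality gives the bound on the net. By Cauchy–Schwarz and the first bound, the discretization error is at most $C/n$. ∎

By Bernstein's inequality, with probability at least $1-C/p$, both windows satisfy
$$\|(P_n-\bar P)xx^T\|_{\max}+\|(P_n-\bar P)\omega(e)xx^T\|_{\max}+|(P_n-\bar P)\omega(e)|\le C_0\eta.\tag{S1}$$
This defines $C_0$.

Under C3(b) we use two further facts. First, a centered mean of $n$ independent variables with bounded $\psi_{1/2}$ Orlicz norm exceeds $C(\sqrt{t/n}+t^2/n)$ in absolute value with probability at most $2e^{-t}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). Hence $\|(P_n-\bar P)x^{\otimes4}\|_{\max}\le k^{-2}$ with probability at least $1-1/p$. Second, under C1 there is a constant $C_L$ such that $C_L\|u\|^4-E(x^Tu)^4$ is a sum of squares (Diakonikolas et al., 2025). We work on these events and on the events of Lemma 1 invoked below.

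**Lemma 2.** *Let $\beta$ be $k$-sparse, $\Delta=\beta^*-\beta$, and $\max(\|\Delta\|,\sqrt{\epsilon_*})\le r\le r_0$. Let $v=V(\beta,\omega,r)$. For $i\in\mathcal I_1$, put $v_i^\circ=v_i1(i\notin\mathcal D)$ and $w_i^\circ=\omega(e_i+x_i^{\circ T}\Delta)$. If $r_0$ and $c_0$ are small, then $0\le v^\circ\le w^\circ$ and*
$$\frac1n\sum_{i\in\mathcal O}v_i+P_n(w^\circ-v^\circ)+P_n\{v^\circ-\omega(e)\}^2\le Cr^2,\tag{S2}$$
*where $C$ does not depend on $k/m$, $r_0$ or $C_1$.*

*Proof.* Let $\mathcal F=\mathcal O\setminus\mathcal O_*$. Since $2kC_0\eta\le1$, the matrix $4\Delta\Delta^T$ is feasible in (2.1). If $i\in\mathcal F$ and $w_i>0$, then $|x_i^T\Delta|>1/2$, so this matrix gives $i$ zero loss. Thus $\sum_iw_i'\le\sum_{i\notin\mathcal F}w_i$. By (S1),
$$\frac1n\sum_{i\notin\mathcal O}(w_i-w_i')\le P_n\,x^T\hat Zx\le8r^2 .$$
Consequently $\sum_{\mathcal F}w_i'\le\sum_{i\notin\mathcal F}(w_i-w_i')\le9nr^2$, and $\sum_{\mathcal O}w_i'\le10nr^2$.

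The windows are Lipschitz, so $P_n\{w^\circ-\omega(e)\}^2\le Cr^2$. Put $\zeta=h\pi_\omega/4$ and
$$v_i'=\min\{w_i',\omega(e_i)+\zeta\}\ \ (i\notin\mathcal O),\qquad v_i'=0\ \ (i\in\mathcal O).$$
Since $(t-\zeta)_+\le t^2/\zeta$, we have $\sum_i(w_i'-v_i')\le Cnr^2$. By (S1), for some $W$ with $\|W\|_{\max}\le C_0\eta$,
$$\frac1n\sum_iv_i'x_ix_i^T\preceq(\pi_\omega+\zeta)I+W,\qquad\frac1n\sum_iv_i'\ge\pi_\omega-C(r+\eta).$$
So $v'$ satisfies (2.2). Under C3(b), take $W'=(P_n-\bar P)x^{\otimes4}$. Then (2.3) at $v'$ equals
$$\{C_L\|u\|^4-E(x^Tu)^4\}+(1-\pi_1)E(x^Tu)^4+P_n(1-v')(x^Tu)^4,$$
and each term is a sum of squares. Hence $v'$ is feasible, and optimality gives $\sum_i(w_i'-v_i)\le Cnr^2$. These bounds and $|\mathcal D|\le nr^2$ imply (S2). ∎

### S2 Proof of Theorem 1

Suppose $\Delta=\beta^*-\beta^{(t)}$ has $\|\Delta\|\le r=r_t$, and let $u$ be $3k$-sparse. Here $o(1)$ denotes a quantity that, for fixed $h$ and $k/m$, is made uniformly as small as desired by taking $r_0$ small, $C_1$ large and then $c_0$ small. In particular, $r_*\le r_0$, $k\eta=o(1)$ and $\sqrt k\,\eta+\sqrt{\epsilon_*}=o(1)r$.

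Put $\phi(t)=\operatorname{sign}(t)\omega_1(t)$ and $\pi=\pi_{\omega_1}$. We apply Lemma 1 with $s=3k$ to the three functions $h\phi(e+a)b$, $\omega_1(e)a^2$ and $(a^2-r_0^{-1/2})_+$. The last one shows that any weights $a_i\in[0,1]$ with $P_na\le Cr_0$ satisfy
$$P_n\,a\,(x^Tu)^2\le C(\sqrt{r_0}+\sqrt k\,\eta)\|u\|^2=o(1)\|u\|^2.\tag{S3}$$

*Step 1: clean observations.* Differentiating the normal density gives
$$\bar P\phi(e+t)=\pi't+O(t^2),\qquad\pi'=\sigma^{-2}\bar P\,|e|\omega_1(e)\ge(1-h)\pi/\sigma^2 .$$
By Cauchy–Schwarz, (S2) and (S3), $P_n(w^\circ-v^\circ)|x^Tu|=o(1)r\|u\|$. Lemma 1 then shows that the contribution of the clean observations to $G^Tu$ is
$$\pi'\Delta^T\Sigma u+o(1)r\|u\|.\tag{S4}$$

*Step 2: noisy observations.* Let $Q(u)=n^{-1}\sum_{\mathcal O}v_i(x_i^Tu)^2$. By (S1) and (S2), $n^{-1}\sum_iv_i\le\pi+o(1)$. By Lemma 1 and (S3) with $a=|v^\circ-\omega_1(e)|$,
$$P_nv^\circ(x^Tu)^2\ge\pi u^T\Sigma u-o(1)\|u\|^2 .$$
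Subtracting this from (2.2) yields
$$Q(u)\le\{\pi(1+h-\kappa^{-1})+o(1)\}\|u\|^2.\tag{S5}$$
Under C3(b), (2.3) gives $n^{-1}\sum_iv_i(x_i^Tu)^4\le(C_L+9)\|u\|^4$. Cauchy–Schwarz and (S2) then improve (S5) to $Q(u)=o(1)\|u\|^2$.

The set $\mathcal O_*$ contributes at most $\sqrt{\epsilon_*Q(u)}=o(1)r\|u\|$ to $|G^Tu|$. Every other noisy point with $v_i>0$ has $|x_i^T\Delta|\ge2-(1+h)$. Together these other points contribute at most
$$(1-h)^{-1}\sqrt{Q(\Delta)Q(u)}.\tag{S6}$$

*Step 3: descent.* Combining (S4)–(S6),
$$G^T\Delta\ge\pi\left\{\frac{1-h}{\kappa\sigma^2}-\frac{1+h-\kappa^{-1}}{1-h}\right\}\|\Delta\|^2-o(1)r^2 .$$
Under C3(a), $\sigma^{-2}\ge\theta^2/4>\kappa-1$, so the bracket is bounded away from zero for a small constant $h$. Under C3(b) its second term is absent, and we take $h=1/2$. In both cases there are constants $c_1\in(0,1]$ and $C'\ge2$, independent of $k/m$, such that
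$$G^T\Delta\ge c_1\|\Delta\|^2-c_1r^2/4,\qquad|G^Tu|\le C'r\|u\|.$$
Set $\mu=c_1/C'^2$. Let $J$ be the union of the supports of $\beta^*$, $\beta^{(t)}$ and $\beta^{(t+1)}$, and put $\gamma=\beta^{(t)}+\mu G_J$. Expanding the square gives
$$\|\gamma-\beta^*\|^2\le(1-\mu c_1/2)r^2 .$$

The vector $\beta^{(t+1)}$ keeps $k$ largest entries of $\gamma$, at least $k-m$ of which lie outside $\mathcal M$. The discarded entries of $\gamma$ in $\mathcal M$ therefore have squared norm at most $m\|\gamma-\beta^*\|^2/(k-m)$. Hence
$$\|\beta^{(t+1)}-\beta^*\|\le\Big(1+\sqrt{m/(k-m)}\Big)(1-\mu c_1/2)^{1/2}r=:\varrho r,$$
and $\varrho<1$ when $k/m$ is a large constant. Since $\varrho r_t\le r_{t+1}$, induction proves the first assertion.

*Step 4: initialization.* Theorem 1.4 of Liu and Novikov (2024, arXiv version) states the following. Let the features be centered and i.i.d., with bounded condition number, bounded directional third moments and bounded entrywise fourth moments. Let the errors be independent of the features, with at least 1% of them bounded by $\sigma'$. Suppose a sufficiently small fraction $\epsilon_0$ of the observations is replaced, and $n\ge Cm^2\log p/\epsilon_0$. Then a polynomial-time estimator, given $m,\epsilon_0,\sigma'$, satisfies $\|\Sigma^{1/2}(\hat\beta_{\rm LN}-\beta^*)\|\le C\sigma'\sqrt{\epsilon_0}$ with probability at least $1-p^{-10}$.

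Apply this with $\sigma'=2/\theta$, regarding the points in $\mathcal I_0$ as replacements of unobserved clean draws. The condition on the errors fails with probability at most $e^{-cn}\le1/p$. Hard thresholding at most doubles the error, so a small constant $\epsilon_0$ gives $\|\beta^{(0)}-\beta^*\|\le r_0$. ∎

### S3 Proof of Theorem 2

By Theorem 1 we may assume $\|\tilde\beta-\beta^*\|\le r_*$, so $\mathcal P\subset\mathcal M$. Put
$$\bar s=1+\lambda/(\eta+\lambda)^2,\qquad K=k+m+\lceil\bar s\rceil.$$
Then $\bar s\le n$, $K\eta\le C$ and $K\eta^2\le C\lambda\le1$.

Given $S$, let $z_j=x_j-x^Tg_j$ be the residual from the population linear projection of the $j$th feature on the features in $S\setminus\{j\}$. Put $c_j(S)=E(z_jx^T\beta^*)$. We have
$$\kappa^{-1}\le\operatorname{Var}z_j\le1,\qquad\operatorname{Var}\Big(\sum_ja_jz_j\Big)\le\kappa\|a\|^2.\tag{S7}$$
Indeed, the covariance of $(z_j)_{j\notin S}$ is a Schur complement of $\Sigma$, so its eigenvalues lie in $[\kappa^{-1},1]$. For $j\in S$, $z_j=\operatorname{Var}(z_j)(\Sigma_{SS}^{-1}x_S)_j$. The two groups are uncorrelated, which gives (S7).

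**Lemma 3.** *There are a constant $\alpha>0$ and numbers $\alpha_j(S)\in[\alpha,1]$ such that, with probability at least $1-C/p$,*
$$\Big[\sum_{j\in J}\{T_j(S)-\alpha_j(S)c_j(S)\}^2\Big]^{1/2}\le C\sqrt s\,(\eta+B\lambda)$$
*whenever $1\le s\le\bar s$, $|S\triangle\mathcal M|\le s$, $\|\beta^*_{\mathcal M\setminus S}\|\le2r_*$, $|J|\le s$ and $J\cap\mathcal P=\emptyset$. The constants do not depend on $N$ or $C_2$.*

*Proof.* We apply Lemma 1 with sparsity $K$ and take a union bound over the at most $p^{3K}$ pairs $(S,j)$ with $|S|\le K$. Write $z=z_j$. By (S7) and C1, it is uniformly sub-Gaussian.

*Step 1: clipping.* For some $a_j\in[1/2,1]$ and all $u$,
$$|E\chi(z)x^Tu-a_jEzx^Tu|\le C\sqrt\lambda\,\|u\|.\tag{S8}$$
For Gaussian features, Stein's identity gives this with zero error and $a_j=P(|z|\le B)$. Otherwise, a large $B_0$ ensures $P(|z|>B)\le\lambda^2$. Cauchy–Schwarz then gives
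$$E|z-\chi(z)|^l\le l!\,C^l\lambda\qquad(l\ge2),\tag{S9}$$
and (S8) holds with $a_j=1$.

*Step 2: the auxiliary regression.* Let $q$ be supported on $S\setminus\{j\}$ with $\|q\|=r'\le1$, and put $f=\rho_B(z-x^Tq)-\rho_B(z)$. The loss is convex everywhere and quadratic on the event $\max(|z|,|x^Tq|)\le B/2$. The complement of this event contributes at most $Cr'^2/B$ to $E(x^Tq)^2$. Since $Ezx^Tq=0$, (S8) gives, for large $B_0$,
$$Ef\ge r'^2/(4\kappa)-C\sqrt\lambda\,r'.$$
Also $|f|\le B|x^Tq|$, and (2.2) gives $n^{-1}\sum_iv_i(x_i^Tq)^2\le Cr'^2$. By Cauchy–Schwarz, (S2), and Lemma 1 applied to $\omega_0(e)f/(Br')$ as a function of $x^Tq/r'$,
$$\Big|\frac1n\sum_iv_if(x_i)-\pi_{\omega_0}Ef\Big|\le CB\sqrt\lambda\,r'.$$
Take $r'$ to be a large constant multiple of $B\sqrt\lambda$, which is at most one for small $c_0$. The empirical loss difference is then positive on the whole sphere $\|q\|=r'$. By convexity, $\|\hat g_j-g_j\|\le r'$.

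*Step 3: expansion.* Put $q=\hat g_j-g_j$ and $u=\beta^*-\tilde\beta_{S\setminus\{j\}}$. For $j\notin\mathcal P$ we have $\|u\|\le4r_*$. If $w_i^\circ<1$ and $\psi(e_i+x_i^{\circ T}u)\ne0$, then $|x_i^{\circ T}(\beta^*-\tilde\beta-u)|>1/2$. By Lemma 1, this occurs for at most $C\lambda n$ indices. With (S2), we obtain
$$T_j(S)=P_n\psi(e+x^Tu)\chi(z-x^Tq)+O(B\lambda).$$
Apply Lemma 1 to
$$\{\psi(e+4r_*a)\chi(z-r'b)-\psi(e)\chi(z)\}/(4Br_*+r').$$
Since $E\psi(e)=0$, this gives
$$T_j(S)=P_n\psi(e)\chi(z)+\bar P\psi(e+x^Tu)\chi(z-x^Tq)+O(B\lambda),$$
where $u$ and $q$ are held fixed under $\bar P$. Now $E\psi(e+t)=\gamma_0t+O(t^2)$, where $\gamma_0=E\{e\psi(e)\}/\sigma^2\in[c,1]$. The second term therefore equals
$$\pi_1\gamma_0E\chi(z)x^Tu+O(B\|u\|^2+\|u\|\|q\|).$$
Using (S8) and $Ezx^Tu=c_j(S)$, we conclude that
$$T_j(S)=\pi_1\gamma_0a_jc_j(S)+P_n\psi(e)\chi(z_j)+O(B\lambda).\tag{S10}$$
Set $\alpha_j(S)=\pi_1\gamma_0a_j$.

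*Step 4: the stochastic term.* Fix $S$, $J$ and a unit vector $d\in\mathbb R^J$. For Gaussian features, (S7) shows that $\sum_Jd_j\chi(z_j)$ is a centered $\sqrt\kappa$-Lipschitz function of a standard normal vector. Its product with $\psi(e)$ is therefore centered and uniformly sub-Gaussian. For each integer $s$, there are at most $p^{5s}$ choices of $S$, $J$ and $d$ in a $1/2$-net. A union bound, also over $s$, gives
$$\|(P_n\psi(e)\chi(z_j))_{j\in J}\|\le C\sqrt s\,\eta.$$
For general features, the same argument applies with $z_j$ in place of $\chi(z_j)$, by (S7) and C1. By (S9) and Bernstein's inequality, each difference $P_n\psi(e)\{z_j-\chi(z_j)\}$ is at most $C(\sqrt{\lambda K\eta^2}+K\eta^2)\le C\lambda$ in absolute value. Substitution in (S10) proves the lemma. ∎

We now analyze the sweeps. Put $\xi=\alpha/(8\kappa^{3/2})$, and choose $N$ with $\{1-1/(4\kappa^2)\}^{N/2}\le\xi$. Once $C_2$ is fixed, take the constant in (3.1) so that $\beta_{\min}\ge4\kappa\tau/\alpha$. Write $U=\mathcal M\setminus S$ and $b=\|\beta^*_U\|$. Say that $S$ has *level* $s$ if
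$$|S\setminus\mathcal M|\le s,\qquad b\le\tau\sqrt s.$$
This implies $|U|\le s$. The initial set has level $s_0=4r_*^2/\tau^2$, because every missed feature satisfies $|\beta_j^*|\le2|\tilde\beta_j-\beta_j^*|$. We show that one cycle turns level $s\in[1,s_0]$ into level $s/2$.

Put $s'=(2+4N)s$. For large $C_2$, we have $(2+4N)s_0\le\bar s$, and the bound of Lemma 3 at $s'$ is at most
$$\alpha\xi\tau\sqrt s/(4\kappa).\tag{S11}$$

*Forward sweeps.* The Schur complement representation gives
$$\|c_{S^c}\|\le b,\qquad\beta_U^{*T}c_U\ge b^2/\kappa.$$
Suppose a sweep added a set $J$ of $\lceil4s\rceil$ features. Then (S11) would give $2\tau\sqrt s<\|T_J\|\le b+\tau\sqrt s\le2\tau\sqrt s$, a contradiction. So each sweep adds fewer than $4s$ features. By induction, $|S\triangle\mathcal M|\le s'$ and Lemma 3 applies throughout the cycle.

Suppose $b\ge\xi\tau\sqrt s$ before a sweep, and let $U'\subset U$ be the features still missing after it. Since $\sqrt{|U'|}\le b/\beta_{\min}$,
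$$\|c_{U'}\|\le\frac{\tau b}{\alpha\beta_{\min}}+\frac{\xi\tau\sqrt s}{4\kappa}\le\frac b{2\kappa}.$$
From $b^2/\kappa\le b\|\beta^*_{U\setminus U'}\|+b\|c_{U'}\|$ we get $\|\beta^*_{U\setminus U'}\|\ge b/(2\kappa)$. The sweep thus multiplies $b^2$ by at most $1-1/(4\kappa^2)$. After $N$ sweeps, $b\le\xi\tau\sqrt s$.

*Backward sweep.* For $j\in S$, we have $c_j=\operatorname{Var}(z_j)\beta_j^*+E(z_jx^T\beta_U^*)$. By (S7), the last terms form a vector of norm at most $\sqrt\kappa\,b$. Hence $R_j=T_j-\alpha_j\operatorname{Var}(z_j)\beta_j^*$ satisfies
$$\|R_J\|\le2\sqrt\kappa\,\xi\tau\sqrt s=\frac{\alpha\tau\sqrt s}{4\kappa}\qquad(J\subset S\setminus\mathcal P,\ |J|\le s').\tag{S12}$$
An irrelevant feature survives only if $|R_j|>\tau$, so at most $s/16$ of them survive. A relevant feature is deleted only if $|R_j|\ge\alpha|\beta_j^*|/(2\kappa)\ge2\tau$. By (S12), fewer than $\lceil s\rceil$ are deleted, and their coefficients have norm at most $\tau\sqrt s/2$. The new $b^2$ is at most $(\xi^2+1/4)\tau^2s\le\tau^2s/2$, so the level has been halved.

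Since $s_0\le n$, the level falls below one within the prescribed number of cycles, and then $S=\mathcal M$. At this set, Lemma 3 with $s=1$ gives $|T_j|<\tau$ for $j\notin\mathcal M$ and $|T_j|\ge3\tau$ for $j\in\mathcal M\setminus\mathcal P$. No later sweep changes it.

Finally, (i) follows from $B=B_0$ and $m\eta\le1$. In (ii), $\lambda=m\eta^2\ge1/n$, so $B\lambda\le B_0m\eta^2\sqrt{\log n}\le B_0\eta$. ∎

### S4 Proof of Theorem 3

Take $\mathcal I_0=\emptyset$, and place the nonzero coefficient $b=\sigma\max(\eta,\epsilon_*)/4$ at a uniform index $j$. If the data came from the model $\beta^*=0$, the event $j\in\hat{\mathcal M}$ would have probability at most $p^{-1/2}$.

If $\eta\ge\epsilon_*$, use no contamination. The Kullback–Leibler divergence from the null model is $nb^2/(2\sigma^2)=(\log p)/32$. The data processing inequality gives $P(j\in\hat{\mathcal M})\le1/16+2\log2/\log p\le1/2$.

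If $\eta<\epsilon_*$, one observation has total variation distance at most $b/(\pi\sigma)$ from the null, with $\pi=3.14\ldots$. Couple each observation optimally with a null draw. The adversary substitutes the null sample whenever this needs at most $\epsilon_*n$ changes. By Markov's inequality, $P(j\in\hat{\mathcal M})\le p^{-1/2}+1/(4\pi)\le1/2$. In both cases the bound holds for some fixed $j$. ∎

### S5 Proof of Theorem 4

**Part (i).** Rescale so that $\sigma=1$, and let $b\in(0,1]$. For clean data take $z\sim N(0,1/\kappa)$ and $y=bz+e$. Then
$$z\mid y\sim N(\mu_y,s^2),\qquad\mu_y=\frac{by}{\kappa+b^2},\qquad s^2=\frac1{\kappa+b^2}.$$
Let $h_l$ be the orthonormal Hermite polynomials. We construct finite measures $\Lambda_y$ on $\{z:|y-bz|>\nu\}$ such that $N(\mu_y,s^2)+\Lambda_y$ integrates $h_1,\dots,h_{\ell-1}$ to zero. Their expected mass under the clean law of $y$ will be at most $\epsilon$. Adding them to the clean joint law and normalizing proves (i), and gives
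$$E\{h_l(z)\mid y\}=0\qquad(1\le l<\ell).\tag{S13}$$
We treat $y\ge0$, and reflect $z$ for $y<0$.

For $\ell=2$, put mass $\mu_y/A$ at $-A$, where $A>\nu/b$ is a large constant. The expected mass is small, and $Eh_2(z)>0$.

For $\ell=4$, we have $\nu^2/4<\kappa-1$. Take constants $Y>\nu$, $\gamma>0$ and $R_0$, and set
$$R=R_0(1+y)^3,\qquad A=\begin{cases}\{(\nu-y)_++\gamma\}/b,&y\le Y,\\1/\{2(1+\mu_y)\},&y>Y.\end{cases}$$
Put masses $w,w_+,w_-$ at $-A,R,-R$. All three points lie outside the strip when $R_0$ is large. With $q=\mu_y^2+3s^2$, the three moment equations have the solution
$$w=\frac{\mu_y(R^2-q)}{A(R^2-A^2)},\qquad w_+-w_-=\frac{\mu_y(A^2-q)}{R(R^2-A^2)},\qquad w_++w_-=\frac{1-s^2-\mu_y^2+w(1-A^2)}{R^2-1}.$$
As $R_0\to\infty$, uniformly in $y$, we have $w=(1+o(1))\mu_y/A$ and $R^2|w_+-w_-|\to0$. The masses are therefore nonnegative for large $R_0$, provided the last numerator is bounded away from zero.

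For $y>Y$, we have $w(1-A^2)\ge\mu_y^2$, so the numerator is at least $1-1/\kappa$. For $y\le Y$, the inequality $y(\nu-y)_+\le\nu^2/4$ bounds it below by
$$\frac{\kappa-1-\nu^2/4-Y\gamma}{\kappa}-b^2Y^2-o(1).\tag{S14}$$
The total mass is at most $w+(1+w)/(R_0^2-1)$, and under the clean law
$$Ew\le2b^2Y/\gamma+4E\{|y|(1+|y|)1(|y|>Y)\},\qquad\operatorname{Var}y\le2.$$
Choose $Y$ large, then $\gamma$ small, then $b$ small, and then $R_0$ large. This makes (S14) positive and the expected mass at most $\epsilon$. It also gives $Ez^4\ge cR_0^2>3$, so $Eh_4(z)>0$.

**Part (ii).** Put $\zeta_l(y)=E\{h_l(z)\mid y\}$ and $\lambda_l=E\zeta_l(y)^2$. The Hermite recurrence gives $|h_l(z)|\le(1+|z|)^l$. The atoms have size $O((1+|y|)^3)$ and mass $O(1+y^2)$, so $\lambda_l\le(Cl)^{3l}$ for $l\ge1$.

For a multi-index $\alpha$ with $|\alpha|=l$, the Hermite generating function gives
$$E_u\{h_\alpha(x)\mid y\}=\zeta_l(y)\sqrt{l!/\alpha!}\;u^\alpha.$$
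The responses are independent of $u$ and have the same law under $P_0$ and $P_1$. Expand $f$ in Hermite polynomials of the features. Cauchy–Schwarz and the multinomial theorem yield
$$(E_1f-E_0f)^2\le\operatorname{Var}_0(f)\sum_{d=1}^DE(u^Tu')^d\sum_{l_1+\dots+l_n=d}\ \prod_{i=1}^n\lambda_{l_i},$$
where $u'$ is an independent copy of $u$. By (S13), a nonzero product has at most $d/\ell$ nonzero indices. The inner sum is thus at most $2^dn^{d/\ell}(Cd)^{3d}$.

The variable $m\,u^Tu'$ is hypergeometric, with $j$th factorial moment at most $(m^2/p)^j$. Hence $E(u^Tu')^d\le(m^2/p)(d/m)^d$. The sum over $d$ is at most
$$\frac{m^2}p\sum_{d\ge1}\Big(\frac{CD^4n^{1/\ell}}m\Big)^d\le\frac{m^2}p$$
when $c$ is small.

**Part (iii).** Accept $P_0$ if $\hat{\mathcal M}$ is empty. Otherwise let $a$ be the unit vector proportional to the indicator of $\hat{\mathcal M}$, and average $h_\ell(a^Tx)$ over the new observations. Given $u$ and the first sample, this average has variance $O(1/n)$. Its mean is zero under $P_0$. Under $P_u$, on the event $\mathcal M\subset\hat{\mathcal M}$, its mean is
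$$(a^Tu)^\ell Eh_\ell(z)\ge(m/K_0)^{\ell/2}Eh_\ell(z)\gg n^{-1/2}.$$
Reject $P_0$ when the average exceeds half of this lower bound. Chebyshev's inequality completes the proof. ∎

## References

Adil, D., J. Błasiok, H. Chen, and D. N. Sridharan (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.

Balakrishnan, S., S. S. Du, J. Li, and A. Singh (2017). Computationally efficient robust sparse estimation in high dimensions. *Conference on Learning Theory*, 169–212.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal 21*, C1–C68.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

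Diakonikolas, I., S. B. Hopkins, A. Pensia, and S. Tiegel (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. *ACM Symposium on Theory of Computing*.

Diakonikolas, I., W. Kong, and A. Stewart (2019). Efficient algorithms and lower bounds for robust linear regression. *ACM-SIAM Symposium on Discrete Algorithms*.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B 70*, 849–911.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Kuchibhotla, A. K. and A. Chakrabortty (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression. *Information and Inference 11*, 1389–1456.

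Kunisky, D., A. S. Wein, and A. S. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Liu, C.-H. and G. Novikov (2024). Robust sparse regression with non-isotropic designs. *Advances in Neural Information Processing Systems 37*. arXiv:2410.23937.

Liu, L., T. Li, and C. Caramanis (2019). High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237.

Pensia, A., V. Jog, and P.-L. Loh (2020). Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976.

Wang, L., P. Lai, C. Xu, and X. Li (in press). Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*. doi:10.5705/ss.202024.0248.

Xu, C. and J. Chen (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association 109*, 1257–1269.

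Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory 57*, 4689–4708.
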